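# A LOGARITHM-FREE TALAGRAND INEQUALITY AND OPTIMAL ERROR BOUNDS FOR TIME SERIES IMPUTATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f:\mathbb Z_N\to\mathbb C$ be a time series whose values are lost on a random set $M$. Bernfield et al. bounded the mean absolute error of imputation by Fourier $L^1$ minimization when $|M|=O(N/\log N)$ and $\widehat f$ is concentrated on $O(N/(\log N\log\log N))$ frequencies. We improve their bound by a factor of order $|M|^{1/2}$, which is optimal. We also allow any fixed proportion of the values to be missing, and we prove an error bound that requires no sparsity. In particular, it covers spectra of size proportional to $N$. The main tool is a weighted inequality of Talagrand type that contains no logarithm of $N$.

## 1. Introduction

A time series of length $N$ is a function $f:\mathbb Z_N\to\mathbb C$. Its Fourier transform is

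$$\widehat f(m)=N^{-\frac12}\sum_{x\in\mathbb Z_N}f(x)e^{-2\pi ixm/N}.$$

When the values of $f$ on a set $M$ are lost, Logan's method replaces $f$ by a function $g$ that nearly fits the remaining data and has the least possible $\|\widehat g\|_1$. We ask how large the mean absolute error

$$\operatorname{MAE}(f,g)=\frac1{|M|}\sum_{x\in M}|f(x)-g(x)|$$

can be, and for which $f$ it can be controlled. Upper bounds for this quantity refer to outcomes with $M\ne\emptyset$.

### 1.1. Previous Results

The norms $\|\cdot\|_q$ and $\|\cdot\|_{L^q(E)}$ are taken with respect to counting measure, and $\mu$ is the uniform probability measure on $\mathbb Z_N$. For a weight $\omega:\mathbb Z_N\to[0,1]$, put

$$\|u\|_\omega=N^{-\frac12}\sum_m\omega(m)|\widehat u(m)|.$$

We write $\|u\|_A$ when $\omega\equiv1$, and $\|u\|_{A(S^c)}$ when $\omega=1_{S^c}$. Note that $\|u\|_A\le\|u\|_2$.

**Definition 1.** A random set is *generic of density $p$* if it contains each point of $\mathbb Z_N$ independently with probability $p$. For $0\le\epsilon<N$, we call $\widehat f$ *$\epsilon$-concentrated on $S$* if $\|f\|_{A(S^c)}\le\frac\epsilon N\|f\|_A$.

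Since $\|\widehat f\|_\infty\le N^{-1/2}\|f\|_1$, concentration implies

$$\|f\|_{A(S^c)}\le\frac\epsilon N\|f\|_A\le\frac{\epsilon|S|}{N-\epsilon}\|f\|_{L^1(\mu)}.\tag{1}$$

Earlier work on imputation rests on the following form of an inequality of Bourgain and Talagrand.

**Theorem 1** ([18, 5]). *There are constants $\gamma_0\in(0,1)$ and $C_T$ such that, for a generic set $M$ with $|M|\le\gamma_0N/\log N$, with probability $1-o_N(1)$ all functions $a$ supported in $M$ satisfy*

$$\|a\|_2\le C_T(\log N\log\log N)^{\frac12}\|a\|_A.\tag{2}$$

Bernfield et al. used it to prove the following theorem, which sharpens a result of Burstein, Iosevich, Mayeli, and Nathan [5].

**Theorem 2** ([1, Theorems 5 and 6]). *Let $M$ be as in Theorem 1, and let $\widehat f$ be $\epsilon$-concentrated on a set $S$ with*

$$|S|<\frac N{16C_T^2\log N\log\log N}.\tag{3}$$

*Let $q\in\{1,2\}$, let $\delta\ge0$, and let*

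$$g\in\operatorname{argmin}_u\|\widehat u\|_1\quad\text{subject to}\quad\|u-f\|_{L^q(M^c)}\le\delta N^{-1}\|f\|_{L^q(M^c)}.\tag{4}$$

*Then, with probability $1-o_N(1)$,*

$$\operatorname{MAE}(f,g)\le\left(\frac{4\epsilon|S|}{N-\epsilon}+\left(4\Big(\frac{|S|}N\Big)^{1/q}+1\right)\delta\right)\|f\|_{L^1(\mu)}.\tag{5}$$

**Remark 1.** A second use of Equation (2), together with the Cauchy–Schwarz inequality, multiplies the right side of Equation (5) by $C(\log N\log\log N/|M|)^{1/2}$. The difficulty lies in removing the logarithms, both from this factor and from Equation (3).

The same logarithms appear in the recent estimates of Burstein, Iosevich, and Krause. Their restricted isometry theorem [3], which improves [15, 2, 12], needs $Cr\log(2r)\log(2eN/r)$ samples at sparsity $r$. It allows half of the values to be missing, but reaches only the order in Equation (3). Their theorem on proportional subsystems [4] has the same factor as Equation (2).

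For a fixed signal, Candès, Romberg, and Tao [7] obtain exact recovery when $|S|\le c|M^c|/\log N$, and Candès and Plan [6] prove stability in a range of that order. Linear sparsity has been obtained for random supports [8].

### 1.2. Our Results

Fix $p_*\in(0,1)$. From now on, $M$ is generic of density $0<p\le p_*$. Constants denoted by $C$ may depend on $p_*$, and on $\eta$ when that parameter is present, but on nothing else.

**Definition 2.** A function $g$ is *$\rho$-admissible* for $f$ if $\|\widehat g\|_1\le\|\widehat f\|_1$ and $\|f-g\|_{L^2(M^c)}\le\rho$.

For both values of $q$, every minimizer in Equation (4) is $\rho$-admissible with $\rho=\delta\|f\|_{L^1(\mu)}$.

**Definition 3.** A deterministic weight $\omega:\mathbb Z_N\to(0,1]$ is *affordable* if

$$R(\omega):=\frac1N\sum_m\log\frac1{\omega(m)}\le\frac1{104}\log\frac1p.$$

Our first result shows that the logarithms in Equation (2) disappear when $\|a\|_2$ is replaced by $|M|^{-1/2}\|a\|_1$. This remains true if a set of frequencies of positive density is heavily discounted.

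**Theorem 3.** *Let $\omega$ be affordable, and let $K_\omega=K_\omega(M)\ge0$ be the least constant such that*

$$\sum_{x\in M}|a(x)|\le K_\omega|M|^{\frac12}\|a\|_\omega\quad\text{for all $a$ supported in $M$}.\tag{6}$$

*Then $\mathbb EK_\omega\le Ce^{13R(\omega)}$. In particular, the constant $K_A$ corresponding to $\omega\equiv1$ satisfies $\mathbb EK_A\le C$. If $N^{-o(1)}\le p\le\frac14$, then $K_A\le C$ with probability $1-o_N(1)$.*

**Corollary 1.** *On the event in Theorem 1, simultaneously for all $f$, all $S$ satisfying Equation (3), and all $\rho$-admissible $g$,*

$$\operatorname{MAE}(f,g)\le\frac{K_A}{\sqrt{|M|}}\left(4\|f\|_{A(S^c)}+2\rho\right).$$

*In particular, in the setting of Theorem 2 we have, with $K=K_A$,*

$$\operatorname{MAE}(f,g)\le\frac K{\sqrt{|M|}}\left(\frac{4\epsilon|S|}{N-\epsilon}+2\delta\right)\|f\|_{L^1(\mu)}.\tag{7}$$

Our main result applies to every time series. As in the statement of Theorem 2, the series is fixed before $M$ is drawn.

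**Theorem 4.** *Let $f:\mathbb Z_N\to\mathbb C$ be arbitrary, and let $\omega$ be affordable. With probability at least $1-Cp^{3/8}\|1-\omega\|_{L^2(\mu)}$, every $\rho$-admissible $g$, for every $\rho\ge0$, satisfies*

$$\operatorname{MAE}(f,g)\le\frac{K_\omega}{\sqrt{|M|}}\left(4\|f\|_\omega+2\rho\right).$$

The probability is $1-o_N(1)$ whenever $p\to0$, as it does in Theorem 2. The algorithm does not use $\omega$, so the weight may be adapted to $f$. Here are two choices.

**Corollary 2.** *In each case below, assume that $R\le\frac1{104}\log\frac1p$. Then the stated bound holds for all $\rho$-admissible $g$, with a random variable $K\ge0$ satisfying $\mathbb EK\le Ce^{13R}$.*

*(a) Let $\widehat f$ be $\epsilon$-concentrated on $S$, where $\epsilon>0$, and let $R=\frac{|S|}N\log\frac N\epsilon$. With probability at least $1-Cp^{3/8}(|S|/N)^{1/2}$,*

$$\operatorname{MAE}(f,g)\le\frac K{\sqrt{|M|}}\left(\frac{8\epsilon}N\|f\|_A+2\rho\right).\tag{8}$$

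*(b) Let $\lambda>0$ and $R=\frac1N\sum_m\log^+(|\widehat f(m)|/\lambda)$. With probability at least $1-Cp^{3/8}R^{1/2}$,*

$$\operatorname{MAE}(f,g)\le\frac K{\sqrt{|M|}}\left(4\lambda\sqrt N+2\rho\right).$$

**Remark 2.** Part (a) replaces $\log N\log\log N$ in Equation (3) by $\log(N/\epsilon)$. Suppose that $p$ and the relative tail $\epsilon/N$ are fixed. Then $|S|$ may be proportional to $N$, and for $\rho=0$ the error is at most of order $(\epsilon/N)\|f\|_{L^2(\mu)}$.

For an example of part (b), suppose that the $j$-th largest value of $|\widehat f|$ is $(N/j)^\beta$, where $\beta>0$. Then $R\le\beta\lambda^{-1/\beta}$ for $\lambda\ge1$. For fixed $p$ and $\rho=0$, the error therefore stays bounded in probability as $N\to\infty$. This is the size of the *smallest* Fourier coefficient.

The next result gives a range of $|S|$ that does not depend on $\epsilon$.

**Theorem 5.** *Let $0<\eta<1$, let $f:\mathbb Z_N\to\mathbb C$, and let $S$ be a nonempty set with*

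$$|S|\le(1-\eta)\frac{N\log(1/p)}{\log N}.\tag{9}$$

*There is a random variable $K\ge0$ with $\mathbb EK\le C(\log N)^{65|S|/N}$ such that, with probability at least $1-C(\log N)^{-1/2}$, every $\rho$-admissible $g$ satisfies*

$$\operatorname{MAE}(f,g)\le\frac K{\sqrt{|M|}}\left(4\|f\|_{A(S^c)}+2\rho\right).$$

*In particular, if $\widehat f$ is $\epsilon$-concentrated on $S$, then Equation (7) holds for the minimizers in Equation (4).*

**Remark 3.** We have $\mathbb EK\le C$ when $|S|\le N/\log\log N$, which is automatic if $p\ge N^{-1/\log\log N}$. For $p=\gamma_0/\log N$, Equation (9) enlarges the range in Equation (3) by a factor of order $(\log\log N)^2$.

Our last result gives lower bounds. A *method* is any rule that produces $g$ from $M$ and $f|_{M^c}$. It may use knowledge of $S$ and $\epsilon$.

**Theorem 6.** *Let $k$ divide $N$, let $S=k\mathbb Z_N$, so that $|S|=N/k$, and let $0<\epsilon\le1$. Fix a method.*

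*(a) For every nonempty set $M$ there is an $f$, with $\widehat f$ $\epsilon$-concentrated on $S$, such that*

$$\operatorname{MAE}(f,g)\ge\frac1{4\sqrt{|M|}}\frac{\epsilon|S|}N\|f\|_{L^1(\mu)}>0.$$

*(b) There is a fixed $f$, with $\widehat f$ $\epsilon$-concentrated on $S$, such that with probability at least $1-e^{-pN/17}$,*

$$\operatorname{MAE}(f,g)\ge\frac1{16\sqrt N}\frac{\epsilon|S|}N\|f\|_{L^1(\mu)}>0.$$

*(c) There is a fixed $f$, with $|f|\equiv1$ and $\widehat f$ supported in $S$, such that with probability at least $1-e^{-|S|p^k/16}$,*

$$\sum_{x\in M}|f(x)-g(x)|\ge\tfrac14Np^k.$$

**Remark 4.** By part (a), the factor $|M|^{-1/2}$ in Corollary 1 is optimal at every density. By part (b), it is optimal even for a fixed signal when $p$ is fixed. For a fixed signal and $p\to0$, a gap of order $p^{-1/2}$ remains.

Part (c) quantifies the Dirac comb obstruction of [7]. Let $p$ be fixed. If $|S|\ge(1+\eta)N\log(1/p)/\log N$, then $|S|p^k\to\infty$, and every method violates the conclusion of Theorem 5. If $\epsilon\ge1$ and $|S|\log(N/\epsilon)\ge2N\log(1/p)$, then Equation (8) with $\rho=0$ forces $K\ge\frac1{32}(N/\epsilon)^{1/2}$ with probability $1-o_N(1)$. Thus the range in Corollary 2(a) has the correct order. These two statements use divisors of $N$, and we do not claim that the ranges are optimal for prime $N$.

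## 2. Proofs of Theorems

Write $u^\sharp=N^{1/2}\widehat u$, so that

$$\langle u,v\rangle:=\sum_xu(x)\overline{v(x)}=\int u^\sharp\overline{v^\sharp}\,d\mu,\qquad\|u\|_\omega=\int\omega|u^\sharp|\,d\mu.$$

For a positive weight $\omega$ and a function $\psi$, define

$$D_\omega(\psi,M)=\sup\{|\langle a,\psi\rangle|:\operatorname{supp}a\subset M,\ \|a\|_\omega\le1\}.$$

The following lemma is the basis of all our upper bounds. Its proof combines the golfing scheme of Gross [11] (see also [6]) with the repeated truncation of de Leeuw, Kahane, and Katznelson [9]. We use infinitely many rounds, and the level sets of $\omega$ determine how many observations each round consumes. No union bound over frequencies is needed.

**Lemma 1.** *If $\omega:\mathbb Z_N\to(0,1]$ satisfies $R(\omega)\le\frac1{52}\log\frac1p$, then every fixed $\psi$ satisfies*

$$\mathbb ED_\omega(\psi,M)\le Cp^{\frac12}e^{13R(\omega)}\|\psi\|_2.$$

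*Proof.* Let $R=R(\omega)$ and $b=\min\{1,\frac12\log(1/p_*)\}$. For $i\ge1$, put

$$S_i=\{\omega\le2^{-i}\},\qquad B_i=\frac{2i^2}b,\qquad t_i=\frac1{B_i}+18\mu(S_i).$$

Since $\sum_i\mu(S_i)\le R/\log2$, we have

$$T:=\sum_{i\ge1}t_i\le b+26R\le\log(1/p).$$

We may therefore realize $M$ as $\bigcap_{i\ge0}M_i$, where the $M_i$ are independent generic sets, $M_0$ has density $pe^T\le1$, and $M_i$ has density $e^{-t_i}$ for $i\ge1$.

For $i\ge1$, let $\zeta_i=1$ on $M_i$ and $\zeta_i=-1/(e^{t_i}-1)$ elsewhere. The variables $\zeta_i(x)$ are independent, and

$$\mathbb E\zeta_i(x)=0,\qquad\mathbb E\zeta_i(x)^2=\frac1{e^{t_i}-1}\le\frac1{t_i},\qquad|\zeta_i(x)|\le B_i.$$

Start with $r_0=1_{M_0}\psi$. Given $r_{i-1}$, define $w_i=\zeta_ir_{i-1}$ and

$$E_i=S_i\cup\{|w_i^\sharp|>8B_i^2\|r_{i-1}\|_2\},\qquad r_i^\sharp=1_{E_i}w_i^\sharp,\qquad v_i=w_i-r_i.$$

Since $\omega>2^{-i}$ off $S_i$, we have the pointwise bound

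$$|v_i^\sharp|\le8B_i^22^i\|r_{i-1}\|_2\,\omega.\tag{10}$$

Let $\mathbb E_i$ denote expectation conditional on $M_0,\dots,M_{i-1}$. For each $m$, the variable $w_i^\sharp(m)=\sum_x\zeta_i(x)r_{i-1}(x)e^{-2\pi\sqrt{-1}\,xm/N}$ is conditionally a sum of independent centered terms. Expanding its moments gives

$$\mathbb E_i|w_i^\sharp(m)|^2\le t_i^{-1}\|r_{i-1}\|_2^2,\qquad\mathbb E_i|w_i^\sharp(m)|^4\le3B_i^4\|r_{i-1}\|_2^4.$$

Use the first estimate on $S_i$. On the rest of $E_i$, use the second estimate and the inequality $|z|^21_{\{|z|>s\}}\le|z|^4/s^2$. This gives

$$\mathbb E_i\|r_i\|_2^2\le\left(\frac{\mu(S_i)}{t_i}+\frac3{64}\right)\|r_{i-1}\|_2^2\le\frac19\|r_{i-1}\|_2^2,$$

which also holds trivially if $r_{i-1}=0$. Hence

$$\mathbb E\|r_i\|_2\le3^{-i}(pe^T)^{\frac12}\|\psi\|_2,\tag{11}$$

and $r_i\to0$ almost surely.

Let $a$ be supported in $M$. Since $\zeta_i=1$ on $M$,

$$\langle a,r_{i-1}\rangle=\langle a,w_i\rangle=\langle a,v_i\rangle+\langle a,r_i\rangle.$$

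Also $\langle a,\psi\rangle=\langle a,r_0\rangle$, so $\langle a,\psi\rangle=\sum_{i\ge1}\langle a,v_i\rangle$. Equations (10) and (11) now yield

$$\mathbb ED_\omega(\psi,M)\le(pe^T)^{\frac12}\|\psi\|_2\sum_{i\ge1}8B_i^22^i3^{1-i}.$$

The series converges to a constant depending only on $b$, and $e^{T/2}\le e^{1/2}e^{13R}$. $\square$

*Proof of Theorem 3.* Let

$$Y(M)=\sup\{\|a\|_1:\operatorname{supp}a\subset M,\ \|a\|_\omega\le1\}.$$

To pass from one linear functional to the $\ell^1$ norm, we use the contraction principle [14, Theorem 4.12 and its proof]. It states that if $V\subset\mathbb R^N$ is bounded, the functions $\varphi_x$ are $\ell$-Lipschitz with $\varphi_x(0)=0$, and the $s(x)$ are independent uniform signs, then

$$\mathbb E\sup_{v\in V}\sum_xs(x)\varphi_x(v_x)\le\ell\,\mathbb E\sup_{v\in V}\sum_xs(x)v_x.$$

Put $\theta=\sqrt{p_*}$. Write $M=M'\cap M''$, where $M'$ and $M''$ are independent generic sets of densities $p'=p/\theta\le\sqrt p$ and $\theta$. Let

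$$\zeta=\frac{1_{M''}-\theta}{1-\theta},\qquad\mathcal B=\{a:\operatorname{supp}a\subset M',\ \|a\|_\omega\le1\}.$$

The variables $\zeta(x)$ are centered, and $\zeta=1$ on $M$. Separating real and imaginary parts, and using invariance under multiplication by $i$, we obtain

$$Y(M)\le2\sup_{a\in\mathcal B}\sum_x\zeta(x)|\operatorname{Re}a(x)|.$$

Condition on $M'$, and let $\zeta'$ be an independent copy of $\zeta$. By Jensen's inequality, replacing $\zeta$ by $\zeta-\zeta'$ does not decrease the expected supremum. By symmetry, we may then replace $\zeta-\zeta'$ by $s(\zeta-\zeta')$, with independent signs $s$. Apply the contraction principle to $\varphi_x(v)=(\zeta(x)-\zeta'(x))|v|$, which is $(1-\theta)^{-1}$-Lipschitz. Averaging over $M'$ gives

$$\mathbb EY(M)\le\frac2{1-\theta}\,\mathbb ED_\omega(s,M').$$

The vector $s$ is independent of $M'$, and $\|s\|_2=\sqrt N$. Moreover, $R(\omega)\le\frac1{52}\log(1/p')$. Lemma 1, with $\sqrt{p_*}$ in place of $p_*$, gives

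$$\mathbb EY(M)\le C\sqrt{pN}\,e^{13R(\omega)}.\tag{12}$$

We have $K_\omega\le\sqrt2\,Y(M)(|M|+1)^{-1/2}$. The function $Y$ increases with $M$, while $(|M|+1)^{-1/2}$ decreases. By Harris's inequality, the expectation of their product is at most the product of their expectations. Since $\mathbb E(|M|+1)^{-1}\le(pN)^{-1}$, the bound on $\mathbb EK_\omega$ follows from Equation (12).

For the last assertion, we use the sharp threshold theorem of Talagrand [16] and Friedgut and Kalai [10]. If a nontrivial increasing family of subsets of $\mathbb Z_N$ is translation invariant and has probability $P(t)$ at density $t\le\frac12$, then

$$\frac d{dt}\log\frac{P(t)}{1-P(t)}\ge\frac{c\log N}{t\log(2/t)}$$

with an absolute constant $c>0$. When $\omega\equiv1$, the family $\{Y>C_1\sqrt{pN}\}$ is increasing and translation invariant. By Equation (12), it has $P(2p)\le\frac12$ for a suitable absolute constant $C_1$. Integration over $[p,2p]$ gives

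$$P(p)\le\exp\left(-c'\frac{\log N}{\log(2/p)}\right)=o_N(1).$$

Finally, $|M|\ge pN/2$ with probability $1-o_N(1)$, so $K_A\le\sqrt2\,C_1$ with probability $1-o_N(1)$. $\square$

*Proof of Corollary 1.* For $\rho$-admissible $g$, put $a=1_M(f-g)$. Since $f-a=g+1_{M^c}(f-g)$,

$$\|f-a\|_A\le\|f\|_A+\rho.\tag{13}$$

Equations (2) and (3) give $\int_S|a^\sharp|\,d\mu\le\mu(S)^{1/2}\|a\|_2\le\frac14\|a\|_A$. As in [1], the triangle inequality on $S$ and on $S^c$ then gives

$$\|f-a\|_A\ge\|f\|_A-2\|f\|_{A(S^c)}+\tfrac12\|a\|_A.$$

Thus $\|a\|_A\le4\|f\|_{A(S^c)}+2\rho$. Now apply Equations (6) and (1). $\square$

For Theorem 4 we need a weighted version of this argument. Choose $\sigma$ with $|\sigma|\equiv1$ and $f^\sharp=\sigma|f^\sharp|$.

**Lemma 2.** *Let $\omega:\mathbb Z_N\to[0,1]$, and define $\psi$ by $\psi^\sharp=(1-\omega)\sigma$. Let $g$ be $\rho$-admissible, and let $a=1_M(f-g)$. If $|\langle a,\psi\rangle|\le\frac12\|a\|_\omega$, then $\|a\|_\omega\le4\|f\|_\omega+2\rho$.*

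*Proof.* At each frequency,

$$|f^\sharp-a^\sharp|\ge|a^\sharp|-|f^\sharp|\qquad\text{and}\qquad|f^\sharp-a^\sharp|\ge|f^\sharp|-\operatorname{Re}(\overline\sigma a^\sharp).$$

Multiply the first inequality by $\omega$ and the second by $1-\omega$, add, and integrate. We get

$$\|f-a\|_A\ge\|f\|_A-2\|f\|_\omega+\|a\|_\omega-\operatorname{Re}\langle a,\psi\rangle.$$

Comparison with Equation (13), which holds for every $\rho$-admissible $g$, proves the lemma. $\square$

*Proof of Theorem 4.* The function $\psi$ in Lemma 2 does not depend on $M$, and $\|\psi\|_2=\|1-\omega\|_{L^2(\mu)}$. Affordability gives $p^{1/2}e^{13R(\omega)}\le p^{3/8}$. By Lemma 1 and Markov's inequality,

$$\Pr\left(D_\omega(\psi,M)>\tfrac12\right)\le Cp^{3/8}\|1-\omega\|_{L^2(\mu)}.$$

Outside this event, Lemma 2 applies to every admissible $g$. Equation (6) completes the proof. $\square$

*Proof of Corollary 2.* For part (a), take $\omega=1_{S^c}+\frac\epsilon N1_S$. Then $\|f\|_\omega\le\frac{2\epsilon}N\|f\|_A$ and $\|1-\omega\|_{L^2(\mu)}^2\le|S|/N$.

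For part (b), take $\omega=\min\{1,\lambda/|\widehat f|\}$, with $\omega=1$ where $\widehat f=0$. Then $\|f\|_\omega\le\lambda\sqrt N$ and $(1-\omega)^2\le\log(1/\omega)$.

In both cases $R(\omega)=R$, so Theorems 3 and 4 apply. $\square$

Theorem 5 concerns the weight $1_{S^c}$, which is not affordable because it vanishes. The next lemma lets us compare it with an affordable weight. Write $L=\log N$ and $\alpha=|S|/N$.

**Lemma 3.** *Assume Equation (9), and let $N$ be large in terms of $\eta$ and $p_*$. With probability at least $1-2N^{-\eta/2}$, every $a$ supported in $M$ satisfies*

$$\|a\|_2\le CL^4\|a\|_{A(S^c)}.$$

*Proof.* Let $\xi=1_M$. Let $P$ be the orthogonal projection onto the space $H$ of functions whose Fourier transforms are supported in $S$. Then $\|P1_{\{x\}}\|_2^2=\alpha$ for every $x$.

*Step 1: functions in $H$.* Let $Q_x$ be the orthogonal projection in $H$ onto the span of $P1_{\{x\}}$. Then $\alpha\langle Q_xu,u\rangle=|u(x)|^2$ for $u\in H$, and $\sum_xQ_x=\alpha^{-1}I$.

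For independent random Hermitian matrices $X_x$, Tropp's inequality [19, Lemma 3.4] states that

$$\mathbb E\operatorname{tr}\exp\sum_xX_x\le\operatorname{tr}\exp\sum_x\log\mathbb Ee^{X_x}.$$

Take $X_x=\theta\xi(x)Q_x$ with $\theta>0$. Then $\log\mathbb Ee^{X_x}=\log(1-p+pe^\theta)Q_x$. Markov's inequality gives, for $0<\kappa<1$,

$$\Pr\left(\alpha\Big\|\sum_{x\in M}Q_x\Big\|\ge1-\kappa\right)\le N\left[e^{-\theta(1-\kappa)}(1-p+pe^\theta)\right]^{1/\alpha}.$$

For $e^\theta=1/(\kappa p)$, the bracket is at most $p^{1-\kappa}\kappa^{-\kappa}(1+\kappa)$. Choose $\kappa\le\eta/4$ so small that $\kappa^{-\kappa}(1+\kappa)\le p_*^{-\eta/4}$. The bracket is then at most $p^{1-\eta/2}$. By Equation (9), with probability at least $1-N^{-\eta/2}$,

$$\|u\|_{L^2(M^c)}^2\ge\kappa\|u\|_2^2\quad\text{for all }u\in H.\tag{14}$$

*Step 2: two uniform estimates.* We show that, with probability at least $1-1/N$, every $y:\mathbb Z_N\to\mathbb C$ satisfies

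$$\|P((\xi-p)y)\|_2\le C(\log L)^{-\frac12}\|y\|_2+CL^4\|y\|_A,\tag{15}$$

$$\|y\|_2\le C\|y\|_{L^2(M^c)}+CL^4\|y\|_A.\tag{16}$$

These are estimates of the kind studied in [15, 13]. We prove them using Maurey's empirical method and a decomposition by amplitude, as in [2, 12].

Normalize $\|y\|_A=1$, so that $\|y\|_\infty\le1\le\|y\|_2$. By Fourier inversion, $y$ lies in the convex hull of the $4N$ functions $\pm\sqrt2\chi$ and $\pm i\sqrt2\chi$, where $\chi$ is a character. For $0<t\le1$, average $\lceil CL/t^2\rceil$ independent samples from this convex combination. By Hoeffding's inequality and a union bound, some such average is within $t$ of $y$ at every point. There is thus a deterministic family $\mathcal N(t)$, with $\log|\mathcal N(t)|\le CL^2/t^2$, that approximates every normalized $y$ within $t$ in the uniform norm.

Put $t_j=L^{-j}$ and $J=\lceil L/\log L\rceil$, so that $t_J\le1/N$. For $1\le j\le J$, choose $y_j\in\mathcal N(t_{j+1})$ with $\|y-y_j\|_\infty\le t_{j+1}$, and set

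$$I_j=\{|y_j|>t_j\}\setminus\bigcup_{l<j}I_l,\qquad z_j=1_{I_j}y_j,\qquad\widetilde y=\sum_{j=1}^Jz_j.$$

On $I_j$ we have $|y|\ge t_j/2$, and hence $|y-\widetilde y|\le2|y|/L$. Off $\bigcup_jI_j$ we have $|y|\le2/N$. Consequently,

$$\|y-\widetilde y\|_2\le\frac3L\|y\|_2.\tag{17}$$

For $j\ge2$, we have $|y_{j-1}|\le t_{j-1}$ on $I_j$, so $\|z_j\|_\infty\le3t_{j-1}$. This bound also holds for $j=1$. Since $z_j$ is determined by $y_1,\dots,y_j$, its possible values form a deterministic family $\mathcal Z_j$ with $\log|\mathcal Z_j|\le CL^2/t_{j+1}^2$.

We now use Talagrand's concentration inequality [17] in the following form, obtained by integrating the usual bound about the median. If $\Phi\ge0$ is convex and $\ell$-Lipschitz for the Euclidean norm, then

$$\Pr\left(|\Phi(\xi)-(\mathbb E\Phi(\xi)^2)^{\frac12}|>s\ell\right)\le Ce^{-cs^2}.$$

For $z\in\mathcal Z_j$, the functions $\|P((\xi-p)z)\|_2$ and $\|(1-\xi)z\|_2$ are convex and $3t_{j-1}$-Lipschitz in $\xi$. Their mean squares are $p(1-p)\alpha\|z\|_2^2$ and $(1-p)\|z\|_2^2$. Take $s=C'L/t_{j+1}$ with $C'$ large. A union bound shows that, with probability at least $1-1/N$, for all $j\le J$ and all $z\in\mathcal Z_j$,

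$$\|P((\xi-p)z)\|_2\le\sqrt{p\alpha}\,\|z\|_2+CL^3,\qquad\sqrt{1-p}\,\|z\|_2\le\|z\|_{L^2(M^c)}+CL^3.$$

The $z_j$ have disjoint supports, and $J\le L$. Sum the first inequality over $j$, and take the $\ell^2$ norm in $j$ of the second. This gives

$$\|P((\xi-p)\widetilde y)\|_2\le\sqrt{p\alpha J}\,\|\widetilde y\|_2+CL^4,\qquad\sqrt{1-p}\,\|\widetilde y\|_2\le\|\widetilde y\|_{L^2(M^c)}+CL^4.$$

By Equation (9), $p\alpha J\le2p\log(1/p)/\log L\le1/\log L$. Equations (15) and (16) now follow from Equation (17).

*Step 3: conclusion.* Let $a$ be supported in $M$, and put $u=Pa$ and $y=a-u$. Then $u=-y$ on $M^c$, $\langle y,u\rangle=0$, and $\|y\|_A=\|a\|_{A(S^c)}$. Equation (14) gives

$$\kappa\|u\|_2^2\le-\langle(1-\xi)y,u\rangle=\langle(\xi-p)y,u\rangle\le\|P((\xi-p)y)\|_2\|u\|_2.$$

Equations (15) and (16) therefore imply

$$\|u\|_2\le C(\log L)^{-\frac12}\|y\|_2+CL^4\|y\|_A,\qquad\|y\|_2\le C\|u\|_2+CL^4\|y\|_A.$$

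For large $N$, substituting the second inequality into the first gives $\|u\|_2\le CL^4\|y\|_A$. The same bound then holds for $\|y\|_2$, and hence for $\|a\|_2$. $\square$

*Proof of Theorem 5.* By enlarging $C$, we may assume that $N$ is large. Let $\omega=1_{S^c}+L^{-5}1_S$. By Equation (9),

$$R(\omega)=5\alpha\log L\le\frac{5\log L}L\log\frac1p,$$

so $\omega$ is affordable. On the event in Lemma 3, every $a$ supported in $M$ satisfies

$$\|a\|_\omega\le\|a\|_{A(S^c)}+L^{-5}\|a\|_2\le2\|a\|_{A(S^c)}.\tag{18}$$

Define $\psi$ by $\psi^\sharp=\sigma1_S$. By Lemma 1 and Equation (9),

$$\Pr\left(D_\omega(\psi,M)>\tfrac14\right)\le Cp^{3/8}\sqrt\alpha\le Cp^{3/8}\sqrt{\frac{\log(1/p)}L}\le\frac C{\sqrt L}.$$

Thus, with probability at least $1-C/\sqrt L$, Equation (18) holds and $|\langle a,\psi\rangle|\le\frac12\|a\|_{A(S^c)}$ for all $a$ supported in $M$.

Now let $a=1_M(f-g)$. Lemma 2, applied with the weight $1_{S^c}$, gives $\|a\|_{A(S^c)}\le4\|f\|_{A(S^c)}+2\rho$. Equations (6) and (18) give the asserted error bound with $K=2K_\omega$. By Theorem 3, $\mathbb EK\le Ce^{13R(\omega)}=CL^{65\alpha}$. The last assertion follows from Equation (1). $\square$

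*Proof of Theorem 6.* Let $\Gamma=(N/k)\mathbb Z_N$, a subgroup of order $k$. Then $1_\Gamma^\sharp=k1_S$ and $\|1_\Gamma\|_A=1$. Put $\nu=\epsilon/(2N)$, and consider any $f=1_\Gamma+n$ with $\|n\|_2=\nu$. We have

$$\|f\|_{A(S^c)}\le\nu,\qquad\|f\|_A\ge\tfrac12,\qquad\|f\|_{L^1(\mu)}\le\frac2{|S|}.$$

Hence $\widehat f$ is $\epsilon$-concentrated on $S$, and

$$0<\frac{\epsilon|S|}N\|f\|_{L^1(\mu)}\le4\nu.\tag{19}$$

(a) The two choices $n=\pm\nu|M|^{-1/2}1_M$ give the same observed data. For one of them, the triangle inequality gives $\operatorname{MAE}(f,g)\ge\nu|M|^{-1/2}$. Now apply Equation (19).

(b) Take $n=\nu N^{-1/2}s$, where $s$ is a vector of independent uniform signs. Condition on $M$ and the observed data, which determine $g$. At each $x\in M$, at least one of the two values of $s(x)$ produces an error of at least $\nu N^{-1/2}$.

Chernoff's inequality states that a binomial variable with mean $m$ is at most $m/2$ with probability at most $e^{-m/8}$. Therefore $M\ne\emptyset$ and $\operatorname{MAE}(f,g)\ge\frac14\nu N^{-1/2}$, except with probability at most $\mathbb Ee^{-|M|/16}\le e^{-pN/17}$. By averaging, the same probability bound holds for some fixed $s$. Equation (19) gives the claim.

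(c) Let $f$ take independent uniform values $\pm1$ on the $|S|$ cosets of $\Gamma$. Then $\widehat f$ is supported in $S$. Each coset lies in $M$ with probability $p^k$, independently of the others.

Condition on $M$ and the observed data. The signs on the cosets contained in $M$ remain independent and uniform. On each such coset $Q$,

$$\sum_{x\in Q}|1-g(x)|+\sum_{x\in Q}|-1-g(x)|\ge2k,$$

so at least one of the two signs produces a total error of at least $k$ on $Q$. The number of cosets in $M$ with such an error therefore stochastically dominates a binomial variable with parameters $|S|$ and $p^k/2$. By Chernoff's inequality, it is at least $|S|p^k/4$ with probability at least $1-e^{-|S|p^k/16}$. Since $k|S|=N$, averaging over $f$ produces a fixed signal with the stated property. $\square$
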